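# Which Priority Orders Admit Constant Slack in Lexicographic Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed lexicographic clustering asks for a clustering that is within a given slack of the lexicographic optimum in every objective. We determine how much slack is needed when the objectives are k-median, k-means and k-center. Unless P = NP, constant slack is achievable in polynomial time for exactly two of the six orders, those that put k-median first. The positive result is more general: we compute one set of $k$ centers that is within a constant factor of *every* optimal k-median solution under *every* monotone symmetric norm. When k-center or k-means comes first, the best common slack on $n$ points is $n^{1/4}$ or $n^{1/2}$ respectively, up to a factor $n^{\varepsilon}$.

## 1 Introduction

A planner who places facilities often cares about total travel (k-median), total squared travel (k-means) and the longest trip (k-center), in some order of priority. For example, consider three clinics that serve two distant regions. One region has two single residents at distance 1. The other has two buildings with $m$ residents each, at distance $D$. One region must make do with a single clinic.

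If $D=1/m$, the two choices tie in k-median, and giving the single residents two clinics is better in both remaining objectives. If $D=1/\sqrt m$, the choices tie in k-means, and the remaining objectives disagree by a factor $\sqrt m$ in each direction. In that case, an algorithm that cannot tell how a near-tie is resolved has no safe choice.

Galhotra, Saisubramanian and Zilberstein [2019] model such priorities by *Relaxed Lexicographic Multi-Objective Clustering* (RLMOC), in which each objective has a multiplicative slack. Their model allows any number of objectives. Their guarantees concern two, the first of which can be optimized exactly. We ask which orders of the classical objectives, all NP-hard, can be solved with constant slack.

Existing techniques approximate a trade-off once it has been specified. Alamdari and Shmoys [2017] do this for k-center and k-median, and Arutyunova et al. [2024] approximate Pareto sets for several pairs of objectives. The closest work is by Chakrabarty and Swamy [2019], who give a constant-factor approximation for any one monotone symmetric norm, and hence for given budgets on several norms. In RLMOC the budgets are the unknown values of the lexicographic optimum.

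Approximating all norms at once would avoid this difficulty, but it is impossible with $k$ centers, and the known guarantees for all symmetric norms open $O(k\log n)$ of them [Kumar and Kleinberg, 2006; Gupta et al., 2023]. The sensitivity of lexicographic optima to small errors has also been observed for leximin problems [Hartman et al., 2023; Abernethy et al., 2024]. We show that for clustering, whether this sensitivity can be overcome depends on which objective comes first.

We contribute (i) an algorithm with $k$ centers and constant slack for k-median followed by any number of monotone symmetric norms, which it does not need to know (Section 3.1); (ii) algorithms for the other orders of the classical objectives (Section 3.2); and (iii) hardness results showing that their exponents are optimal (Section 4).

## 2 Problem Formulation

Let $V$ be a set of $n$ points with a rational metric $d$. Points may share a location, and a group of such points is a *stack*. A *solution* is a set $S\subseteq V$ of $k$ centers, and each point joins a nearest center. Smaller sets can be padded at no cost. We assume that there are more than $k$ locations, since otherwise cost zero is attainable. The k-median, k-means (sum of squares) and k-center objectives are

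$$kM(S)=\sum_{v}d(v,S),\qquad kS(S)=\sum_v d(v,S)^2,\qquad kC(S)=\max_v d(v,S).$$

**Definition 1 (RLMOC [Galhotra et al., 2019]).** Given an order $\langle o_1,\dots,o_r\rangle$, let $(o_1^*,\dots,o_r^*)$ be the lexicographically smallest vector of objective values of any solution. A solution $S$ is *valid* for the slack $\langle\delta_1,\dots,\delta_r\rangle$ if $o_i(S)\le\delta_i o_i^*$ for all $i$. The task is to find a valid solution.

Our main algorithm handles the first objective $\sum_v d(v,S)^p$ for any fixed integer $p\ge1$. The case $p=1$ is k-median.

**Definition 2 (Stable solution).** A solution $O$ is *$p$-stable* if no exchange of one center for another point decreases $\sum_v d(v,O)^p$. In particular, every minimizer is $p$-stable.

**Definition 3 ($p$-convex norm).** A *$p$-convex norm* has the form $N(x)=f(|x_1|^p,\dots,|x_n|^p)^{1/p}$, where $f$ is a monotone norm that is invariant under permuting coordinates.

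These include all $\ell_q$ norms with $p\le q\le\infty$. For $p=1$ they are all the monotone symmetric norms. The *$p$-mean* of $x_1,\dots,x_j$ is $(\frac1j\sum_i x_i^p)^{1/p}$. We use three standard properties, for nonnegative vectors [Bhatia, 1997, Chapter IV]:

- **(N1)** $N$ is a monotone norm.
- **(N2)** If the coordinates are partitioned into blocks, replacing each entry by the $p$-mean of its block does not increase $N$.
- **(N3)** If, for every $\ell$, the $\ell$ largest values $x_i^p$ sum to at most the sum of the $\ell$ largest values $y_i^p$, then $N(x)\le N(y)$.

## 3 Solution Approach

### 3.1 k-Median First

The algorithm estimates the price of one center. It opens centers where they are worth much more than this price and ignores places where they are worth much less. Among the remaining near-ties, it prefers distant points.

We use a variant of the radii and greedy filtering of Mettu and Plaxton [2003]. Let $B(v,\rho)$ be the closed ball of radius $\rho$ around $v$. For a price $\kappa>0$, define

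$$R_\kappa(v)=\min\{\rho>0:\ \rho\,|B(v,\rho)|^{1/p}\ge\kappa\}.$$

The definition gives, for $\theta\ge1$,

$$\kappa/n\le R_\kappa(v)\le\kappa,\qquad R_\kappa(v)\le R_{\theta\kappa}(v)\le\theta R_\kappa(v),\qquad R_\kappa(x)\le R_\kappa(v)+d(x,v).$$

The subroutine $\texttt{filter}(U,\kappa)$ scans $U$ in nondecreasing order of $R_\kappa$. It keeps $x$ unless a point already kept lies within distance $12R_\kappa(x)$ of $x$.

Fix $\beta=10^4$. For a given $\lambda$, write $\lambda_i=\beta^{i-1}\lambda$ and $R_i=R_{\lambda_i}$. Define nested sets by

$$X_0=V,\qquad X_i=\texttt{filter}(X_{i-1},\lambda_i)\quad(i=1,2,3).$$

> **Algorithm 1**
>
> 1. Set $\lambda=d_{\min}/(13\beta)$, where $d_{\min}$ is the least positive distance.
> 2. While $|X_2|>k$, double $\lambda$ and recompute $X_1,X_2,X_3$.
> 3. Set $S=X_3$.
> 4. While $|S|<k$ and $S\ne X_1$, add to $S$ a point $x\in X_1\setminus S$ of largest *score*. The score is $2d(x,S)$ if $x\in X_2$, and $d(x,S)$ otherwise.
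> 5. Assign each $v$ to a nearest point $s(v)\in S$. For each resulting cluster $A$, choose $x\in V$ minimizing $\sum_{v\in A}d(v,x)^p$. Return the set $T$ of chosen points.

Line 4 is a weighted form of the farthest-first traversal of Gonzalez [1985], and Line 5 is the recentering step of Lloyd [1982].

Initially $X_2$ contains a point at every location, so Line 2 doubles $\lambda$ at least once. It stops by the time $\lambda$ reaches $n$ times the diameter. The values $R_\kappa(v)^p$ are rational and are found by sorting distances, so the running time is polynomial.

From now on, $\lambda$, $X_i$ and $S$ have their final values, and $t=\max_{x\in X_1}d(x,S)$.

**Lemma 1.** *Distinct $x,x'\in X_i$ satisfy $d(x,x')>12\max\{R_i(x),R_i(x')\}$. Every $v\in V$ satisfies $d(v,X_i)\le(13^i-1)R_i(v)$.*

*Proof.* The first claim follows from the scanning order. For the second, let $x$ be a point of $X_{i-1}$ nearest to $v$. Then

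$$d(v,X_i)\le d(v,x)+12R_i(x)\le13\,d(v,X_{i-1})+12R_i(v),$$

and the claim follows by induction. ∎

**Lemma 2.** *Suppose $t>0$. Then $|S|=k$. Two points of $S$ that are not both in $X_3$ are at distance at least $t/2$. Every $x\in S\setminus X_2$ satisfies $d(x,X_2)\ge t/2$.*

*Proof.* Since $S\ne X_1$, we have $|S|=k$. Suppose Line 4 adds $x$ to the current set $S'$. The point attaining $t$ is available and has score at least $t$, so $x$ does too. Hence $d(x,S')\ge t/2$.

If $x\notin X_2$, then $D=d(x,S')\ge t$. Comparing scores gives $d(y,S')\le D/2$ for all $y\in X_2$. Thus $d(x,y)\ge D/2\ge t/2$. ∎

We now compare $S$ with an arbitrary $p$-stable solution $O$. Fix a nearest center $\pi(v)\in O$ for each point $v$, and set

$$c(v)=d(v,O),\qquad e(v)=d\big(v,\pi(s(v))\big).$$

Thus $e$ is the cost of keeping the clusters of $S$ but moving each center to its nearest point of $O$.

In Lemmas 3–5 we assume $k\ge2$. For $u\in O$, let $V_u=\pi^{-1}(u)$. This set is nonempty, since an unused center could be exchanged profitably. Define:

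- $w_u=|V_u|^{1/p}$, and $a_u$ as the $p$-mean of $c$ over $V_u$;
- $g_u=d(u,O\setminus\{u\})$ and $G_u=a_u+g_u$;
- $D_u=d(u,S)$.

Finally, let $\mu=\min_{u\in O}w_uG_u$. This plays the role of the price of a center in $O$.

**Lemma 3.**

*(a) If $d(x,O)\ge3R_\kappa(x)$ for some $x\in V$, then $\mu\ge\kappa$.*

*(b) $\mu\ge\lambda_2/2$.*

*(c) For $u\in O$, $d(u,X_i)\le K_i(a_u+\lambda_i/w_u)$, where $(K_1,K_2,K_3)=(24,336,4392)$.*

*Proof.* (a) Let $\rho=R_\kappa(x)$, and exchange any $u\in O$ for $x$. Each point of $B(x,\rho)$ goes from distance at least $2\rho$ to distance at most $\rho$. This saves at least $\rho^p|B(x,\rho)|\ge\kappa^p$.

Only points of $V_u$ can become more costly. Their total increase is at most $\sum_{v\in V_u}(c(v)+g_u)^p\le(w_uG_u)^p$, by Minkowski's inequality. Stability gives $w_uG_u\ge\kappa$.

(b) Before the last doubling, $X_2$ had more than $k$ points and was filtered at price $\kappa=\lambda_2/2$. The balls $B(x,3R_\kappa(x))$ around these points are disjoint by Lemma 1. One of them misses $O$, so (a) applies.

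(c) By Markov's inequality, at least half of $V_u$ lies within $2a_u$ of $u$. Hence $R_i(u)\le2(a_u+\lambda_i/w_u)$. Apply Lemma 1. ∎

Let $b(v)=c(v)+a_{\pi(v)}$. Call a point $v$ *bad* if $e(v)>3\beta^2b(v)$. Call a center $u\in O$ *missed* if $V_u$ contains a bad point. The next lemma limits the damage caused by one missed center.

**Lemma 4.** *If $v\in V_u$ is bad, then:*

*(a) $b(v)<D_u/\beta^2$, $e(v)\le3D_u$ and $G_u\le3D_u$;*

*(b) $D_u\le2t$;*

*(c) $w_uD_u\le\beta\lambda_3$.*

*Proof.* (a) Let $u'=\pi(s(v))$. Since $e(v)>c(v)$, we have $u'\ne u$. Also $d(u,s(v))\le2c(v)+D_u$, and $s(v)$ is at least as close to $u'$ as to $u$. Therefore

$$g_u\le d(u,u')\le4c(v)+2D_u,\qquad e(v)\le5c(v)+2D_u.$$

The second inequality and $e(v)>3\beta^2b(v)$ imply $D_u>\beta^2b(v)$. The other two claims follow by substitution.

(b) By Lemma 3(b) and part (a), $\lambda/w_u\le2G_u/\beta\le6D_u/\beta$. Lemma 3(c) then gives

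$$D_u\le t+d(u,X_1)\le t+24D_u/\beta^2+144D_u/\beta\le t+D_u/2.$$

(c) Since $X_3\subseteq S$,

$$D_u\le4392(a_u+\lambda_3/w_u)\le D_u/2+4392\lambda_3/w_u.$$

Hence $w_uD_u\le8784\lambda_3\le\beta\lambda_3$. ∎

The main step shows that $O$ pays for every missed center, and that it pays at distances comparable to $t$ or larger. Let

$$\tau=\frac{t}{24\beta},\qquad W=\sum_{v:\,c(v)\ge\tau}c(v)^p.$$

**Lemma 5.** *The number $m$ of missed centers satisfies $m\lambda^p\le2W$.*

*Proof.* Assume $m>0$. Then $t>0$ by Lemma 4, so Lemma 2 applies. Call a set of points *rich* if it contributes at least $\lambda^p$ to $W$. A ball $B(x,R_1(x))$ is rich whenever all its points have $c(v)\ge\max\{\tau,R_1(x)\}$. These balls are disjoint for $x\in X_1$.

**Case 1: $\mu<\lambda_3$.** By Lemma 3(a), $d(x,O)<3R_3(x)$ for all $x$. For $x\in S$, let $h_x=d(x,S\setminus\{x\})$. Call $x$ *matched* if $d(x,O)\le h_x/4$. By the triangle inequality, $\pi$ is injective on matched points.

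If $x$ is matched, then $u=\pi(x)$ is not missed. Indeed, a bad point $v\in V_u$ would have $c(v)<D_u\le h_x/4$, so $d(v,x)<h_x/2$. Then $s(v)=x$ and $e(v)=c(v)$, a contradiction. Since $|S|=|O|$, at least $m$ points of $S$ are unmatched.

Let $x$ be unmatched. If $h_x<t/2$, Lemma 2 puts both $x$ and its nearest neighbor in $S$ inside $X_3$. Then $h_x>12R_3(x)>4d(x,O)$, which would make $x$ matched. So $h_x\ge t/2$.

Moreover $h_x>12R_1(x)$, so each $v\in B(x,R_1(x))$ satisfies

$$c(v)>h_x/4-h_x/12=h_x/6\ge\max\{\tau,R_1(x)\}.$$

We obtain $m$ disjoint rich balls, and so $m\lambda^p\le W$.

**Case 2: $\mu\ge\lambda_3$.** Now Lemma 3(c) gives

$$d(u,X_2)\le336(a_u+G_u/\beta)\qquad\text{for all }u\in O.\tag{1}$$

Let $u$ be missed. Lemma 4(c) gives $D_u\le\beta G_u$. By Lemma 4(a), $a_u<G_u/\beta$, and therefore $g_u>G_u/2$. Using (1) and $G_u\le3D_u$,

$$d(u,X_2)<G_u/4<\min\{g_u/2,\ D_u\}.$$

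Thus a point of $X_2$ nearest to $u$ lies outside $S$, and distinct missed centers give distinct points. Since $|X_2|\le k=|S|$,

$$m\le|X_2\setminus S|\le|S\setminus X_2|.$$

We find a rich set for each $x\in S\setminus X_2$. Let $y\in X_2$ be nearest to $x$, and put $\rho=d(x,y)$. Lemmas 1 and 2, and the fact that the second filter discarded $x$, give

$$t/2\le\rho\le12R_2(x)\le12\beta R_1(x),\qquad \rho>12\max\{R_1(x),R_1(y)\}.$$

In particular, $R_1(x)\ge\tau$. So if $d(x,O)\ge2R_1(x)$, the ball $B(x,R_1(x))$ is rich. At most $W/\lambda^p$ points $x$ are of this kind.

Otherwise $u=\pi(x)$ satisfies $d(x,u)<2R_1(x)<\rho/6$. By Lemma 1, distinct such points $x$ give distinct centers $u$. We show that $V_u$ is rich.

- *Suppose $g_u\ge3\rho$.* Every $v\in B(y,R_1(y))$ has $3\rho/4<d(v,u)<5\rho/4<g_u/2$. So this ball lies in $V_u$. It is rich because $3\rho/4\ge\max\{\tau,R_1(y)\}$.

- *Suppose $g_u<3\rho$.* By (1), $5\rho/6\le d(u,X_2)\le337a_u+\rho/9$, so $a_u\ge\rho/500$. Hence $G_u\le1501a_u$, and $w_ua_u\ge\lambda_3/1501\ge2\lambda$. The points of $V_u$ with $c(v)\ge a_u/2$ carry at least half of its total cost $(w_ua_u)^p$. Since $a_u/2\ge t/2000\ge\tau$, the set $V_u$ is rich.

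The sets $V_u$ are disjoint, so at most $W/\lambda^p$ points $x$ are of the second kind. Adding the two counts proves the lemma. ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every fixed integer $p\ge1$, Algorithm 1 returns in polynomial time a set $T$ of at most $k$ centers such that*

$$N\big(d(\cdot,T)\big)\le C\,N\big(d(\cdot,O)\big)$$

*for every $p$-stable solution $O$ and every $p$-convex norm $N$.*

*Proof.* We first show that $N(e)\le7\beta^3N(c)$. If $k=1$, then $e=c$. Otherwise let $z(v)=e(v)$ for bad $v$, and $z(v)=0$ elsewhere. Lemmas 4 and 5 give

$$\max_vz(v)\le6t=144\beta\tau,\qquad\sum_vz(v)^p\le m(3\beta^3\lambda)^p\le(6\beta^3)^pW.$$

Fix $\ell$. If at least $\ell$ entries of $c$ are at least $\tau$, the $\ell$ largest values $c(v)^p$ sum to at least $\ell\tau^p$. Otherwise they sum to at least $W$. In both cases, the $\ell$ largest values $z(v)^p$ sum to at most $(6\beta^3)^p$ times as much. By (N3), $N(z)\le6\beta^3N(c)$.

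By (N1) and (N2), $N(b)\le2N(c)$. Since $e\le3\beta^2b+z$, we obtain $N(e)\le7\beta^3N(c)$.

Now let $A$ be the cluster of some $s\in S$, let $x$ be its new center from Line 5, and let $\bar e$ be the $p$-mean of $e$ over $A$. By the choice of $x$, the $p$-mean of $d(\cdot,x)$ over $A$ is at most $\bar e$. Taking $p$-means in $d(\pi(s),x)\le e(v)+d(v,x)$ gives $d(\pi(s),x)\le2\bar e$.

Hence $d(v,T)\le e(v)+2\bar e$ for $v\in A$. By (N1) and (N2),

$$N(d(\cdot,T))\le3N(e)\le21\beta^3N(c).\qquad∎$$

When k-median comes first, the lexicographic optimum is 1-stable. The same set $T$ is therefore valid for $\langle kM,kC,kS\rangle$ and $\langle kM,kS,kC\rangle$, with slack $C$ on $kM$ and $kC$ and slack $C^2$ on $kS$. It remains valid, with slack $C$, for any further monotone symmetric norms placed after $kM$. Likewise, an order of $\ell_q$ objectives admits constant slack whenever its first exponent is a fixed integer and is the smallest.

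### 3.2 k-Center or k-Means First

Here we use Theorem 9.1 of Chakrabarty and Swamy [2019]. Given a monotone symmetric norm $f$ and a constant-factor oracle for linear maximization over its unit ball, it finds in polynomial time a solution minimizing $f(d(\cdot,S))$ within a constant factor $\eta$. For a maximum of scaled $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, convex programming supplies the oracle. The next lemma is a routine consequence.

**Lemma 6.** *There is a constant $K$ such that, for any order of $kM,kS,kC$ and each $i\in\{2,3\}$, one can find in polynomial time a solution $S_i$ with $o_1(S_i)\le Ko_1^*$ and $o_i(S_i)\le Ko_i^*$.*

*Proof.* Replace $kS$ by its square root, so that all three objectives are norms. Compute $U$ with $o_1^*\le U\le\eta o_1^*$. For each power of two $U'$ between $d_{\min}$ and $2n$ times the diameter, approximately minimize $\max\{o_1/U,\ o_i/U'\}$. Among the results with $o_1\le\eta U$, return the one with least $o_i$.

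For the choice $U'\in[o_i^*,2o_i^*)$, the lexicographic optimum has norm at most 1. The corresponding result has $o_1\le\eta U$ and $o_i\le2\eta o_i^*$. Undoing the square root at most squares the constants. ∎

Thus any two of the objectives admit constant slack. For all three we obtain the following.

**Theorem 2.** *There is a constant $C'$ such that a valid solution can be found in polynomial time whenever $\delta_1,\delta_2,\delta_3\ge C'$ and either*

*(a) $kC$ is first and $\delta_2\delta_3\ge C'\sqrt n$, or*

*(b) $kS$ is first and $\max\{\delta_2,\delta_3\}\ge C'\sqrt n$.*

*Proof.* (a) Let $\rho=kC^*$. Let $P$ and $Q$ be the solutions of Lemma 6 for $kM$ and $kS$ respectively. Then $kS(P)\le K\rho\cdot kM(P)$. Since $kS(Q)\ge\rho^2$, Cauchy–Schwarz gives $kM(Q)\le\sqrt{n\cdot kS(Q)}\le\sqrt n\cdot kS(Q)/\rho$. Therefore

$$\frac{kS(P)}{kS(Q)}\cdot\frac{kM(Q)}{kM(P)}\le K\sqrt n.$$

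Take $C'=K^3$. If the first ratio is at most $\delta_{kS}/K$, then $P$ is valid. Otherwise the second ratio is at most $\delta_{kM}/K$, and $Q$ is valid.

(b) We have $kS^*\le n(kC^*)^2$ and $kS^*\le(kM^*)^2$. So any solution with $kS\le K\cdot kS^*$ has $kC\le\sqrt{Kn}\cdot kC^*$ and $kM\le\sqrt{Kn}\cdot kM^*$. Return $S_2$ if $\delta_3\ge\delta_2$, and $S_3$ otherwise. ∎

## 4 Hardness Results

We now show that both exponents in Theorem 2 are optimal, even if the first objective has unlimited slack.

### 4.1 k-Center First

**Theorem 3.** *Fix $\alpha,\gamma\ge0$ with $\alpha+\gamma<1/2$. For both $\langle kC,kM,kS\rangle$ and $\langle kC,kS,kM\rangle$, it is NP-hard to find a solution with $kS\le n^\alpha kS^*$ and $kM\le n^\gamma kM^*$.*

*Proof.* Given a graph on $\nu$ vertices and an integer $h\le\nu$, it is NP-hard to distinguish domination number at most $h$ (YES) from domination number greater than $2h$ (NO). This is the constant-factor hardness of set cover [Bellare et al., 1993], in its dominating set form. We may assume $\nu>45$.

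*Construction.* Set $k=4h$, and let $m$ and $s$ be integers chosen below. There are $2h+1$ sites, and points in different sites are at distance $n^3$.

- The *graph site* contains the vertices, at distance 1 if adjacent and 2 otherwise.
- Each of $h$ *wide sites* has two stacks of $m$ points, at distance 1.
- Each of $h$ *narrow sites* has two stacks of $s^2$ points, at distance $1/s$.

The wide sites are *guarded* if $kM$ is second, and the narrow sites are guarded if $kS$ is second. To each stack of a guarded site, attach $k+1$ *guards* as leaves at distance 1, and use tree distances within the site. There are at most $11\nu^2$ vertices and guards in total.

A site is *split* if both its stacks contain a center. A solution is *tidy* if it has a center in the graph site and a center on a stack of every other site. A tidy solution has radius at most 2, so vertices and guards contribute at most $44\nu^2$ to either sum. Consequently:

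- A tidy solution that splits all wide sites has $kS\le45\nu^2$. Any solution with an unsplit wide site has $kS\ge m$.
- A tidy solution that splits all narrow sites has $kM\le45\nu^2m$. Any solution with an unsplit narrow site has $kM\ge s$.

*Parameters.* Choose an integer $j\ge7+(\alpha+\gamma)(2j+2)$, which is possible because $\alpha+\gamma<1/2$. Put $s=\nu^j$ and $m=\nu^{3+\lceil\alpha(2j+2)\rceil}$. Then $m\le s$ and $n\le\nu^{2j+2}$, so

$$m>45\nu^2n^\alpha,\qquad s>45\nu^2m\,n^\gamma.\tag{2}$$

*YES case.* Radius at most 1 is attained with $h$ centers in the graph site, two in each guarded site, and one in each remaining site. Any solution of radius at most 1 splits every guarded site: each of its stacks has a guard that is not a center, and only that stack is within distance 1 of the guard.

So the lexicographic optimum is tidy and splits all guarded sites. By the bounds above and (2), applied to the third objective, every valid solution also splits all guarded sites.

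*NO case.* A solution of radius less than 2 has a center in every site. It therefore has at most $2h$ centers in the graph site, and these would dominate the graph. Hence the optimal radius is 2, and every tidy solution attains it.

In particular, a tidy solution that splits all unguarded sites attains it, and its second objective bounds $o_2^*$. By (2), every valid solution splits all unguarded sites and has second objective less than $n^3$. It thus has a center in the graph site. Fewer than $2h$ centers remain, so some guarded site is unsplit.

A valid solution therefore splits all guarded sites exactly in the YES case. ∎

### 4.2 k-Means First

**Theorem 4.** *Fix $0\le\gamma<1/2$. For both $\langle kS,kM,kC\rangle$ and $\langle kS,kC,kM\rangle$, it is NP-hard to find a solution with $kM\le n^\gamma kM^*$ and $kC\le n^\gamma kC^*$.*

*Proof.* Take a CNF formula with $h\ge2$ variables. Let $\nu\ge9$ bound the numbers of variables and of clauses. Choose an integer $j$ with $\gamma(2j+2)\le j-4$. Set $s=\nu^j$, $M=2s^2$ and $k=2h$.

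*Construction.* The points are as follows.

- Each variable $i$ has two stacks $L_i,L_i'$ of $M$ points, and two *literal* points. Each literal is adjacent to both stacks and to the other literal.
- Each ordered pair $(i,i')$ of distinct variables has $h$ *guards*, adjacent to $L_i$ and to both literals of $i'$.
- Each clause has $h$ guards, adjacent to $L_1$ and to the literals of the clause.
- There are $h$ *outliers*, each at distance $2s$ from every other point.

The remaining distances are 0 within a stack, 1 between adjacent points, and 2 otherwise. This is a metric. The number of guards is $\Gamma\le2\nu^3$, and $n\le\nu^{2j+2}$. Hence $n^\gamma\le s/\nu^4$.

*The k-means optima.* Variable $i$ *owns* its stacks, its literals, and the guards adjacent to $L_i$. Every point other than an outlier has exactly one owner. Points not owned by $i$ are at distance at least 2 from its stacks.

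Suppose $i$ owns $q_i$ centers. Call $i$ *assigned* if its only center is a literal, and *split* if it has exactly two centers, one on each stack. In these two cases its stacks cost exactly $2M(2-q_i)$. In all other cases they cost at least $M$ more than this. Indeed, they then cost at least $8M$, $4M$, $M$ and $0$ for $q_i=0$, $q_i=1$, $q_i=2$ and $q_i\ge3$, respectively.

Suppose $z$ outliers are centers. Then $\sum_iq_i=2h-z$, and every other outlier costs $2M$. So stacks and outliers together cost exactly $2Mh$ if every variable is assigned or split, and at least $2Mh+M$ otherwise.

In the former case, exactly $z$ variables are assigned, and

$$kS=2Mh+(2h-z)+\Gamma+3hy,$$

where $y$ counts the pairs and clauses whose guards have no adjacent center. Splitting every variable gives $z=y=0$. Since $M>2h+\Gamma$ and $z\le h$, every k-means optimum has all variables assigned or split, and has $y=0$.

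If $y=0$ and some variable $i'$ is split, the guards of $(i,i')$ force every other variable $i$ to be split. If $y=0$ and no variable is split, the clause guards force the chosen literals to satisfy the formula. Conversely, a satisfying assignment gives a solution with $y=0$ and $z=h$.

*Satisfiable case.* Every k-means optimum has $z=h$ and radius 1. A valid solution has radius at most $n^\gamma<2s$, so every outlier is a center.

*Unsatisfiable case.* Every k-means optimum splits all variables, so $kM^*=2sh+2h+\Gamma\le6\nu^3s$. A valid solution has $kM\le6s^2/\nu<M$. It therefore has a center on each of the $2h$ stacks, and no outlier is a center.

Inspecting the outliers of a valid solution decides satisfiability. ∎

### 4.3 Discussion

The table summarizes all six orders. Achievability assumes that every slack is at least a sufficiently large constant. Hardness refers to slack values that are fixed powers of $n$.

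| First objective | Achievable in polynomial time | NP-hard | Common slack $\delta_1=\delta_2=\delta_3$ |
|---|---|---|---|
| k-median | always | – | $O(1)$ |
| k-center | $\delta_2\delta_3\ge C'\sqrt n$ | $\delta_2\delta_3\le n^{1/2-\varepsilon}$ | about $n^{1/4}$ |
| k-means | $\max\{\delta_2,\delta_3\}\ge C'\sqrt n$ | $\max\{\delta_2,\delta_3\}\le n^{1/2-\varepsilon}$ | about $n^{1/2}$ |

The hardness lies in selecting a solution. Applying the algorithm of Chakrabarty and Swamy to a geometric grid of three budgets produces a list of polynomial length that contains a constant-slack solution for every order. Theorems 3 and 4 show that, for four of the orders, picking one from the list is NP-hard.

## 5 Conclusion and Future Work

Among the orders of the three classical objectives, the first objective alone decides whether constant slack is achievable. With k-median first, a single clustering serves every choice of symmetric norms at lower priority. With k-center or k-means first, polynomial slack is necessary, and we have determined its exponent.

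The constant in Theorem 1 is very large, because we chose the parameters to keep the proof short. Finding its true value remains open. It also remains to classify all orders of $\ell_q$ objectives, in particular those whose first exponent is finite and the largest.
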